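# The Price of an Unknown Mediator Scale in Causal Mediation Analysis under No Essential Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

G-estimation under No Essential Heterogeneity (NEH) separates direct from mediated effects despite unmeasured mediator–outcome confounding, but it requires the scale on which the mediator acts to be known. We ask what it costs to leave that scale unspecified. For a mediator with additive noise, the answer is a number $\kappa$ determined by the joint law of the two arm-specific mediator means, that is, the two heads of a TARNet. At Gaussian errors, the efficiency bound for the direct effect is $\sigma^2/\{p(1-p)\kappa\}$. We construct an estimator that attains it under a stability condition on the heads. It needs no smoothness of the mediator–outcome curve, no source condition, and only a polylogarithmic first-stage rate. We then evaluate $\kappa$. If the treated head is an increasing function of the control head, $\kappa$ is the probability that the two coincide, so it is typically zero however heterogeneous the treatment effect is. If the effect on the mediator is small and independent of the control head, the price vanishes in the limit.

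## 1 Introduction

Randomizing a treatment does not randomize the mediator through which it acts. One response is to use treatment-by-covariate interactions as instruments for the mediator (Ten Have et al., 2007; Small, 2012). Zheng and Zhou (2015) justified this strategy under NEH, and Fu (2024) developed a related regression of outcome effects on mediator effects. Most recently, Faleh, Morelli and Brandt (2026) proposed UNIT, which learns the conditional average treatment effect (CATE) on the mediator, $\tau(X)$, with a TARNet (Shalit et al., 2017). Identification in their leading model requires $\operatorname{Var}\tau(X)>0$, and precision depends on how well $\tau$ is learned.

These estimators take the form of the mediator–outcome relation as known. Suppose, however, that a therapy acts through self-efficacy, which is recorded as a questionnaire score. Even if the outcome is linear in self-efficacy, it need not be linear in the score. This matters because a monotone change of scale can create or remove an interaction (Loftus, 1978; Sadowski et al., 2026), and the interaction is the instrument. We therefore ask how much information about the direct effect survives when the scale is unknown, and which feature of the first stage carries it.

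With an unknown curve, the problem becomes a partially linear instrumental variable model. Caetano and Escanciano (2021) identify such a curve from a single instrument interacted with covariates, but their instrument has no direct effect. General theory describes efficiency bounds through projections involving a conditional expectation operator (Ai and Chen, 2003; Severini and Tripathi, 2012). It does not say in which trials the bound is finite.

Attaining such bounds has required further conditions on that operator. Florens et al. (2012) use source conditions, and Bennett et al. (2022) assume strong identification of the target. Bennett et al. (2023) need a source condition on only one of two nuisance functions, and Shen et al. (2026) allow equations without exact solutions under product-rate conditions. Such conditions are restrictive here, because the operator involves convolution with the mediator noise. We show that strong identification fails even for independent, uniformly distributed heads.

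**Contributions.** First, we show that the noise law drops out of the problem: the valid weights and the efficiency bound are determined by the joint law of the heads. Second, we attain the bound without smoothness, source or strong-identification conditions. The same estimator remains asymptotically normal in some designs where the bound is infinite. Third, we evaluate the bound. Two trials that give UNIT exactly the same precision can have, respectively, almost no price and an infinite price for not knowing the scale.

**Outline.** Section 2 sets out the model and the bound. Section 3 presents the estimator. Section 4 evaluates the bound in several designs, and Section 5 discusses the findings. Formal statements and proofs are in the appendices.

## 2 Causal Framework

### 2.1 Model and potential outcomes

We observe $n$ independent copies of $(X,T,M,Y)$, with covariates $X$, a binary treatment $T$, and a real mediator $M$. The potential outcomes are

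$$Y(t,m)=g(X)+\theta t+f(m)+\varepsilon(t,m),\qquad E[\varepsilon(t,m)\mid X]=0, \tag{1}$$

where both $g$ and the curve $f$ are unknown. UNIT's leading model is the case $f(m)=\theta_2m$. Our target is the direct effect $\theta$. The mediated effect is the total effect minus $\theta$.

We call $\mu_t=E[M\mid T=t,X]$, $t=0,1$, the *heads*, and write $\tau=\mu_1-\mu_0$. For a function $G$ on the real line, put

$$\Delta G=G(\mu_1)-G(\mu_0).$$

### 2.2 Causal assumptions

**Assumption 1 (Randomization and NEH).** Consistency holds. The treatment is independent of $X$ and of all potential variables, with known $p=P(T=1)\in(0,1)$. The variables $Y$ and $f(M)$ are square integrable, and $E[\varepsilon(t,m)\mid M,X,T]$ does not depend on $(t,m)$.

As in Zheng and Zhou (2015), we use this assumption through its observable implication

$$Y=g(X)+\theta T+f(M)+\varepsilon,\qquad E[\varepsilon\mid T,X]=0. \tag{2}$$

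**Assumption 2 (Additive mediator noise).** $M=\mu_T+\eta$, where $\eta$ is independent of $(T,X)$ and has finite, positive variance. The heads take values in a compact interval $J$.

The law of $\eta$ is unknown. It may be dependent on $\varepsilon$, which is how unmeasured confounding enters. The next assumption is needed only for estimation.

**Assumption 3 (Stability).** There are constants $C,b\ge0$ such that, for every $q\ge1$, every polynomial $G$ of degree at most $q$ and every $c\in\mathbb R$,

$$\sup_J|G'|\le Cq^b\,\|c+\Delta G\|_2 .$$

For $q=1$ this is UNIT's condition $\operatorname{Var}\tau>0$. For larger $q$ it allows the design to deteriorate at any polynomial rate. It holds, for instance, when the heads have a density bounded below on a convex body whose two projections cover $J$ (Proposition 4).

### 2.3 The heads and the optimal weight function

Let $Z=(T-p)/\{p(1-p)\}$ and $S\varphi(u)=E\varphi(u+\eta)$. Multiplying by $Z$ and conditioning on $X$ takes the difference between arms, so

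$$E[ZY\mid X]=\theta+\Delta Sf. \tag{3}$$

A weight $a(X)$ removes the second term for every curve exactly when the $a$-weighted laws of $\mu_0$ and $\mu_1$ agree (Proposition 1). We call such a weight *balancing*. It may take negative values, so it can exist even when treatment raises the mediator of every unit. Define

$$\kappa_q=\min_{\deg G\le q}E(1-\Delta G)^2,\qquad \kappa=\lim_{q\to\infty}\kappa_q, \tag{4}$$

and let $w_q=1-\Delta G$ be the residual at the minimum. Then $w_q$ converges in $L^2$ to a balancing weight $w$, and

$$Ew=Ew^2=\kappa,\qquad E[wZY]=\kappa\theta. \tag{5}$$

If each unit is viewed as an edge from $\mu_0$ to $\mu_1$, then $w$ is the cyclic part of the unit flow, in the sense of the Hodge decomposition used for rankings by Jiang et al. (2011).

Suppose $\operatorname{Var}(\varepsilon\mid T,X)=\sigma^2$. With a linear curve and the oracle weight, UNIT estimates $\theta$ with asymptotic variance $\sigma^2/\{p(1-p)\kappa_1\}$, where $\kappa_1=\operatorname{Var}\tau/E\tau^2$. With an unknown curve, the efficiency bound at Gaussian errors is

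$$\frac{\sigma^2}{p(1-p)\,\kappa} \tag{6}$$

(Propositions 2 and 3). **The price of the unknown scale is therefore the variance ratio $\kappa_1/\kappa$.** At a linear curve with nonzero slope, it must be paid even if the curve is known to be analytic and strictly monotone.

The same quantities govern the bias from using the wrong scale. Let $\theta_{\rm lin}$ be the limit of oracle UNIT, which is the intercept in the least squares regression of $E[ZY\mid X]$ on $\tau$. Let $r$ be the residual of that regression. Appendix A.4 shows that

$$\sup_f\frac{|\theta_{\rm lin}-\theta|}{\|r\|_2}=\Big(\frac1\kappa-\frac1{\kappa_1}\Big)^{1/2}. \tag{7}$$

When $\kappa=0$, a bias of any size is compatible with an arbitrarily good fit of the linear model.

## 3 Methods: Balancing the Learned Heads

### 3.1 The estimator

We allow any curve in the Hilbert space

$$\mathcal H=\Big\{\varphi:\ \|\varphi\|_{\mathcal H}^2=\int\frac{\varphi(m)^2}{(1+m^2)^2}\,dm<\infty\Big\},$$

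which contains every measurable function of at most linear growth. Let $\mathcal H_q$ consist of those $\varphi$ for which $\varphi(m)/(1+m^2)$ has Fourier transform supported in $[-q,q]$. Its reproducing kernel is

$$K_q(m,m')=(1+m^2)(1+m'^2)\,\frac{\sin q(m-m')}{\pi(m-m')}.$$

For a fold $D$, write $P_D$, $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the empirical mean, inner product and norm.

**Algorithm 1 (Scale-free G-estimation).** Set $q=\lceil\log n\rceil$ and $\lambda=q^2/\sqrt n$. Split the sample into three folds of equal size, up to rounding. For each of their three cyclic orders $(A,B,C)$:

1. **Heads.** Fit $\hat\mu_0,\hat\mu_1$ on $A$ with any learner. Put $\hat\Delta G=G(\hat\mu_1)-G(\hat\mu_0)$.
2. **Pilot curve.** Let $\Pi_B$ be the empirical projection on $B$ onto $\{c+\hat\Delta G:c\in\mathbb R,\ \deg G\le q\}$. Compute
$$(\hat\vartheta,\hat f)=\arg\min_{\vartheta\in\mathbb R,\ \varphi\in\mathcal H_q}\big\|\Pi_B[Z\{Y-\vartheta T-\varphi(M)\}]\big\|_B^2+\lambda^2(\vartheta^2+\|\varphi\|_{\mathcal H}^2).$$
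Fit a working baseline $\hat g$ using $A\cup B$.
3. **Weight.** On $C$, let $\hat w$ be the least squares residual of the constant $1$ on $\hat\mu_1^j-\hat\mu_0^j$, $j=1,\dots,q$. Set $\hat a=\hat w/P_C\hat w$.

Each unit $i$ now has a weight $\hat a_i$ and an out-of-fold residual $\tilde Y_i=Y_i-\hat f(M_i)-\hat g(X_i)$. Return

$$\hat\theta=\frac{\sum_i\hat a_iZ_i\tilde Y_i}{\sum_i\hat a_iZ_iT_i},\qquad \widehat{\rm SE}^2=\frac1{n^2}\sum_i\hat a_i^2Z_i^2(\tilde Y_i-\hat\theta T_i)^2 .$$

The pilot is a kernel ridge fit and the weight is a linear regression. Neither uses the law of $\eta$.

### 3.2 Inference

Proposition 3 shows that $(\hat\theta-\theta)/\widehat{\rm SE}$ is asymptotically standard normal. Its main conditions are that $\eta$ has a Gaussian component and that

$$\|\hat\mu_t-\mu_t\|_2=o_p\{(\log n)^{-b-2}\},\qquad t=0,1. \tag{8}$$

Any polynomial rate suffices, and the tuning does not depend on $b$. If $\kappa>0$, the errors are homoskedastic and the baseline is consistent, the asymptotic variance is (6). If $\kappa=0$ but stability holds, the interval remains valid and the rate is within a power of $\log n$ of $n^{-1/2}$.

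Combining balancing weights with a pilot regression follows Athey et al. (2018), and cross-fitting follows Chernozhukov et al. (2018). The step specific to this problem is to balance the fitted heads. The remaining bias is then the first-stage error times the slope of $S(f-\hat f)$. We establish no rate for $\hat f$ itself, but the noise makes $Sf$ analytic, so its slope is estimated at nearly the parametric rate.

## 4 Design Study

### 4.1 Three geometries

**A one-dimensional representation.** Suppose $\mu_1$ is a nondecreasing function of $\mu_0$, as happens when both heads are strictly increasing in a scalar representation $\Phi(X)$. Proposition 5 gives

$$\kappa=P(\tau=0). \tag{9}$$

Only units with a CATE of exactly zero carry root-$n$ information. If the heads are affinely related, with positive slope other than one, then

$$\frac1{\kappa_q}=\sum_{j=0}^q\pi_j(0)^2, \tag{10}$$

where $\pi_j$ are the orthonormal polynomials of the law of $\tau$. Thus $\kappa_q$ is the Christoffel function of the CATE distribution at zero.

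**Imperfectly dependent heads.** Let $\rho=\sup\operatorname{Corr}\{G_0(\mu_0),G_1(\mu_1)\}$ be the maximal correlation of the heads. Let $\Lambda=\int p_0p_1/(p_0+p_1)$ be the overlap of their marginal densities with respect to a common measure. If $\rho<1$, Proposition 6 gives

$$\frac{(1-\rho)\Lambda}{1-(1+\rho)\Lambda}\ \le\ \kappa\ \le\ \frac{(1+\rho)\Lambda}{1-(1-\rho)\Lambda}. \tag{11}$$

In this case $\kappa>0$ if and only if the two marginal laws are not mutually singular.

**Small effects.** Suppose $\tau=\delta D$, with the law of $(\mu_0,D)$ fixed. Under a density condition that allows $D$ to be discrete, Proposition 7 gives

$$\lim_{\delta\downarrow0}\kappa=E\left[\frac{\operatorname{Var}(D\mid\mu_0)}{E(D^2\mid\mu_0)}\right]. \tag{12}$$

This is UNIT's index $\kappa_1$, computed within levels of the control head and then averaged. If $D$ is nonconstant and independent of $\mu_0$, the price $\kappa_1/\kappa$ tends to one. A single binary moderator is enough for this.

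### 4.2 Five scenarios

| Scenario | Heads | $\kappa_1$ | $\kappa$ |
|---|---|---|---|
| A | $\mu_0\sim U[0,L]$ and $\tau\sim U[1,3]$ independent, $L>1$ | $1/13$ | $\to1/13$ as $L\to\infty$ |
| B | $\mu_0\sim U[0,L]$, $\tau=1+2\mu_0/L$ | $1/13$ | $0$ |
| C | $\mu_0\sim U[-2,2]$, $\mu_1=\mu_0/2$ | $1$ | $0$ |
| D | $\mu_0\sim U[0,1]$ and $\mu_1\sim U[d,1+d]$ independent, $0<d<1$ | $1/(1+6d^2)$ | $(1-d)/(1+d)$ |
| E | Removable interaction, defined below | positive | $0$ |

**A and B: equal strength, opposite conclusions.** These designs have the same law of $\tau$ and the same law of $\mu_0$, so oracle UNIT is equally precise in both. In A the price tends to one, by (12) after rescaling the heads. This holds although $\tau\ge1$ for every unit. In B no regular root-$n$ estimator exists. Formula (10), with Legendre polynomials, gives $1/\kappa_q=13,\ 164.25,\ 2187.25$ and about $29785$ for $q=1,2,3,4$.

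**C: a compensatory treatment.** Here $\kappa_1$ is as large as possible, yet $\kappa=0$. Formula (10) gives $1/\kappa_q\sim2q/\pi$. Stability holds by Proposition 4, so Algorithm 1 gives valid intervals with length of order $\sqrt{\log n/n}$.

**D: efficiency without strong identification.** The weight

$$w=1-\frac{\mathbf 1\{\mu_0<d\}+\mathbf 1\{\mu_1>1\}}{1+d}$$

is balancing, and $1-w=\Delta G$ for a step function $G$. It is therefore the optimal weight. Assumption 1 of Bennett et al. (2022) requires $\tfrac12E(c+\Delta S\varphi)^2-c$ to attain its minimum over $(c,\varphi)$. This would force $1-w=\Delta S\varphi$ for some $\varphi$ with $\varphi(M)\in L^2$. With Gaussian noise $S\varphi$ is continuous, so their assumption fails. Our stability assumption holds.

**E: a removable interaction.** Let $\eta$ be standard normal with distribution function $\varphi_0$, and put $H=S\varphi_0$. Take $\mu_0\sim U[-1,0]$ and $\mu_1=H^{-1}\{H(\mu_0)+1/4\}$. Then $\operatorname{Var}\tau>0$, but $\Delta S\varphi_0=1/4$. Hence $(\theta-s/4,\ f+s\varphi_0)$ satisfies (2) for every $s$, with a modified baseline, and $\theta$ is not identified.

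## 5 Discussion

### 5.1 Summary of findings

With a known linear scale, only the difference between the heads matters. With an unknown scale, their joint law matters. A single increasing index is the simplest structure a shared representation can find, and by (9) it typically leaves no root-$n$ information. A plot of $\hat\tau$ against $\hat\mu_0$ therefore addresses a question that a test for heterogeneity does not.

### 5.2 Limitations and future research

**The model.** We assume bounded heads, additive mediator noise, and no interaction between treatment and mediator in the outcome. The lower bound is proved at Gaussian errors. At other error laws, the independence of $\eta$ and $(T,X)$ may supply further information.

**The asymptotics.** Our limit theorem is pointwise in the data law, and we have not studied finite-sample performance. When $\kappa=0$, Scenarios C and E show that both near-parametric estimation and non-identification occur. We do not determine minimax rates in that case.

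### 5.3 Conclusion

Mediation analysis under NEH can do without a known mediator scale. The variance cost is $\kappa_1/\kappa$, and both quantities are functionals of the two heads that the first stage already estimates.

## Appendix A. Detailed Derivation: The Efficiency Bound

Assumptions 1 and 2 hold throughout the appendices.

### A.1 The observable content of NEH

Every observed law satisfying (2) and Assumption 2, with randomized $T$, arises from an NEH model. Given $X$, draw $(M(t),R_t)$ independently for $t=0,1$ from the law of $(M,\varepsilon)$ given $(T=t,X)$. Put $F_t=E[R_t\mid M(t),X]$ and

$$\varepsilon(t,m)=R_t+F_{1-t}\,\frac{\{m-M(t)\}^2}{(m-\mu_t)^2+\operatorname{Var}\eta}.$$

Then $\varepsilon(t,M(t))=R_t$. Given $X$, the fraction has mean one, while $R_t$ and $F_t$ have mean zero. Hence $E[\varepsilon(t,m)\mid M(t'),X]=F_{t'}$ for all $t,t',m$. Drawing $T$ independently gives NEH and reproduces the observed law. It therefore suffices to construct alternatives at the level of (2).

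### A.2 Balancing weights

A *trigonometric sum* is a finite real linear combination of functions $\cos\omega m$ and $\sin\omega m$.

**Proposition 1.** *For $a\in L^2(X)$, the following are equivalent:*

1. *$E[aZ\varphi(M)]=0$ for every bounded measurable $\varphi$.*
2. *$E[a\Delta G]=0$ for every polynomial $G$.*
3. *$E[a\mathbf 1\{\mu_0\in B\}]=E[a\mathbf 1\{\mu_1\in B\}]$ for every Borel set $B$.*

*The weights $w_q$ converge in $L^2$ to the projection $w$ of $1$ onto the space of such $a$, and (5) holds. Moreover, $\kappa=\inf_\varphi E(1-\Delta S\varphi)^2$ over trigonometric sums.*

*Proof.* **Step 1 (Removing the noise).** The characteristic function $\chi$ of $\eta$ is nonzero near zero. For such frequencies, $S$ maps the span of $\cos\omega m$ and $\sin\omega m$ onto itself. Divided differences of $e^{i\omega u}$ at $\omega=0$ converge to $(iu)^j/j!$, uniformly on $J$. Thus every polynomial is a uniform limit of functions $S\varphi$ with $\varphi$ a trigonometric sum. Conversely, each such $S\varphi$ is a uniform limit of polynomials. This proves the last assertion. Since $E[Z\varphi(M)\mid X]=\Delta S\varphi$, it also shows that 1 implies 2.

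**Step 2 (Equivalence).** By the Weierstrass theorem, 2 implies 3. Condition 3 gives $E[a\Delta F]=0$ whenever $F(\mu_0),F(\mu_1)\in L^2$, and hence gives 1.

**Step 3 (Projection).** The spaces $\{\Delta G:\deg G\le q\}$ increase, so $w_q$ converges to the projection of $1$ onto the orthogonal complement of their union. Hence $Ew=Ew^2=\kappa$. Step 2 with $F=Sf$, together with (3), gives $E[wZY]=\kappa\theta$. ∎

### A.3 The lower bound

**Proposition 2.** *Suppose $(\eta,\varepsilon)$ is nondegenerate bivariate normal and independent of $(T,X)$, with $\operatorname{Var}\varepsilon=\sigma^2$. For every trigonometric sum $\varphi$ there is a path $P_s$ through the true law that satisfies Assumptions 1 and 2, with direct effect $\theta+s$ and curve $f-s\varphi$. For every estimator sequence $\tilde\theta_n$,*

$$\sup_\varphi\ \lim_{R\to\infty}\ \liminf_{n\to\infty}\ \sup_{|s|\le R/\sqrt n} nE_s(\tilde\theta_n-\theta-s)^2\ \ge\ \frac{\sigma^2}{p(1-p)\kappa},$$

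*where the right side is infinite if $\kappa=0$.*

If $f$ is linear with nonzero slope, then $f-s\varphi$ is analytic and strictly monotone for small $s$. These alternatives are pure changes of scale.

*Proof.* **Step 1 (The path).** Put $\beta=\operatorname{Cov}(\eta,\varepsilon)/\sigma^2$ and $r_0=1-\Delta S\varphi$. Define

$$\mu_t^s=\mu_t+s\beta(t-p)r_0,\qquad r_s=1-S\varphi(\mu_1^s)+S\varphi(\mu_0^s).$$

These heads are bounded. Keep the law of $(X,T,\eta,\varepsilon)$ and set

$$M=\mu_T^s+\eta,\qquad Y=g(X)+\theta T+f(M)+s(T-p)r_s+\varepsilon .$$

Given $(T,X)$, the mean of $Y-(\theta+s)T-(f-s\varphi)(M)$ is

$$g(X)+s\{(T-p)r_s-T+S\varphi(\mu_T^s)\}.$$

By the definition of $r_s$, this is the same in both arms. So (2) holds with the stated parameters.

**Step 2 (Information).** Given $(T,X)$, the pair $(M,Y-f(M))$ is normal with a fixed covariance $\Sigma$. At $s=0$ its mean has derivative $(T-p)r_0(\beta,1)^\top$, and $(\beta,1)^\top=\Sigma(0,1)^\top/\sigma^2$. The mean has bounded derivatives in $s$, so the path is differentiable in quadratic mean. Its score and information are

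$$(T-p)r_0\varepsilon/\sigma^2\qquad\text{and}\qquad p(1-p)Er_0^2/\sigma^2 . \tag{13}$$

**Step 3 (Conclusion).** By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the limiting risk along a path is at least the inverse information. If the information is zero, then $P_s=P_0$ for all $s$, and the limiting risk is infinite. Take the supremum over $\varphi$ and apply Proposition 1. ∎

### A.4 Bias under the wrong scale

Assume $\operatorname{Var}\tau>0$, and read $0/0$ as $0$ in (7). The residual $r$ is orthogonal to $1$ and $\tau$. If $\kappa>0$, then (5) and $E[w\tau]=0$ give

$$\theta-\theta_{\rm lin}=E[(w/\kappa-w_1/\kappa_1)\,r].$$

Since $E[ww_1]=\kappa$, the first factor has squared norm $1/\kappa-1/\kappa_1$. The Cauchy–Schwarz inequality gives the upper bound in (7).

For the lower bound, with any $\kappa\ge0$, choose trigonometric sums $f$ with $\Delta Sf\to1-w$. The projection of $w$ onto the span of $1$ and $\tau$ is $(\kappa/\kappa_1)w_1$. Hence $\theta_{\rm lin}-\theta\to1-\kappa/\kappa_1$ and $\|r\|_2^2\to\kappa(1-\kappa/\kappa_1)$, which proves (7).

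## Appendix B. Inference and Asymptotic Properties

### B.1 Regularity conditions

Suppose $f\in\mathcal H$. Any $\varphi\in\mathcal H$ for which $S\varphi-Sf$ is constant on $J$ also satisfies (2), with the same $\theta$. Under condition (i) below, these *versions* of $f$ form a closed affine set. From now on, $f$ is the version of least norm, and $g$ and $\varepsilon$ correspond to it. For Gaussian $\eta$, completeness of the normal location family implies that versions differ only by constants.

**Assumption 4 (Regularity conditions).**

- (i) *(Noise)* $\eta$ is the sum of a $N(0,\sigma_0^2)$ variable, $\sigma_0>0$, and an independent variable with finite fourth moment.
- (ii) *(Moments)* $f\in\mathcal H$, the functions $g$ and $E[\varepsilon^4\mid T,X]$ are bounded, and $\operatorname{Var}(\varepsilon\mid T,X)$ is bounded away from zero.
- (iii) *(First stage)* The rate (8) holds, and with probability tending to one the fitted heads take values within $q^{-2}$ of $J$.
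- (iv) *(Baseline)* $\hat g$ is bounded by a constant and converges in probability to a bounded function $\bar g$, uniformly in $x$. If $\kappa>0$, convergence in $L^2$ suffices.

The range condition in (iii) holds if $J$ is known and the fits are truncated to it, or if (8) holds in the uniform norm. In (iv), $\bar g$ need not equal $g$, so $\hat g=0$ is allowed.

We use Markov's inequality for polynomials: $\sup_J|P'|\le2q^2|J|^{-1}\sup_J|P|$ whenever $\deg P\le q$. Generic constants are written $C_0$.

### B.2 Asymptotic normality

**Proposition 3.** *Under Assumptions 1–4, with $\zeta=\varepsilon+g(X)-\bar g(X)$, we have $1/\kappa_q=O(q^{2b})$ and*

$$\sqrt{n\kappa_q}\,(\hat\theta-\theta)=\frac1{\sqrt{n\kappa_q}}\sum_{i=1}^nw_q(X_i)Z_i\zeta_i+o_p(1),\qquad \frac{\hat\theta-\theta}{\widehat{\rm SE}}\ \xrightarrow{d}\ N(0,1).$$

*If $\kappa>0$, then $\hat\theta$ is asymptotically linear with influence function $wZ\zeta/\kappa$. If also $\bar g=g$ and $\operatorname{Var}(\varepsilon\mid T,X)=\sigma^2$, its asymptotic variance is (6). In the setting of Proposition 2 it is then regular along the paths constructed there.*

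*Proof.* We proceed in six steps. In Steps 2–4, fix one order $(A,B,C)$.

**Step 1 (Smoothing by the noise).** Let $k$ be the density of $\eta$. Then $S\varphi(u)$ is the $L^2(\mathbb R)$ inner product of $\varphi(m)/(1+m^2)$ with $(1+m^2)k(m-u)$. The latter has Fourier transform $(1-\partial_\omega^2)\{e^{i\omega u}\chi(\omega)\}$. For $u$ in any fixed complex disc, condition (i) bounds this transform by

$$C_0(1+\omega^2)\exp(C_0|\omega|-\sigma_0^2\omega^2/2).$$

By Plancherel's formula, $S\varphi$ extends to an entire function, bounded on each disc by a multiple of $\|\varphi\|_{\mathcal H}$.

Let $G_\varphi$ be its Taylor polynomial of degree $q$ at the midpoint of $J$. Cauchy's estimates on a sufficiently large disc give

$$\sup_J\{|S\varphi-G_\varphi|+|(S\varphi-G_\varphi)'|\}\le C_0e^{-q}\|\varphi\|_{\mathcal H}\le C_0\|\varphi\|_{\mathcal H}/n. \tag{14}$$

Let $f_q$ be the projection of $f$ onto $\mathcal H_q$. The same Fourier bound, restricted to $|\omega|>q$, gives

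$$\sup_J|S(f-f_q)|\le C_0/n. \tag{15}$$

Finally, $k$ is a Gaussian density convolved with a law having four moments. So $(1+m^2)^2k(m-u)$ is bounded over $m\in\mathbb R$ and $u\in J$, and $M$ has bounded conditional fourth moment. Therefore

$$E[\varphi(M)^2\mid T,X]\le C_0\|\varphi\|_{\mathcal H}^2,\qquad E[K_q(M,M)\mid T,X]\le C_0q. \tag{16}$$

**Step 2 (The estimated weight).** By Assumption 3, the space $\{c+\Delta G:\deg G\le q\}$ has dimension $q+1$. Choose an $L^2$-orthonormal basis $e_j=c_j+\Delta G_j$, and put $\hat e_j=c_j+\hat\Delta G_j$. Collect these into vectors $e$ and $\hat e$, and let $\ell=(c_0,\dots,c_q)^\top$.

For a unit vector $v$, Assumption 3 bounds the derivative of $\sum_jv_jG_j$ on $J$ by $C_0q^b$. Taylor's formula and repeated use of Markov's inequality extend this bound, up to a constant, to points within $q^{-2}$ of $J$. Also $|v^\top\ell|\le1+C_0q^b|J|$. In Euclidean norm, this gives

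$$|\ell|+|e|\le C_0q^b,\qquad |\hat e-e|\le C_0q^b\sum_t|\hat\mu_t-\mu_t| .$$

By (8) and the independence of the folds,

$$d_n:=\max_{D\in\{B,C\}}\big\|\,|\hat e-e|\,\big\|_D=o_p(q^{-2}).$$

The expected squared Frobenius norm of $P_Dee^\top-I$ is $O(q^{4b}/n)$. Hence $\hat\Gamma_D=P_D\hat e\hat e^\top$ satisfies $\|\hat\Gamma_D-I\|_{\rm op}=o_p(1)$.

Put $a_q=w_q/\kappa_q$. The normal equations give $E[a_qe_j]=c_j$ and $\langle\hat a,\hat e_j\rangle_C=c_j$. Thus

$$a_q=\ell^\top e,\qquad |\ell|^2=1/\kappa_q,\qquad \hat a=\ell^\top\hat\Gamma_C^{-1}\hat e .$$

It follows that $1/\kappa_q=O(q^{2b})$ and

$$\|\hat a-a_q\|_C=o_p(|\ell|),\qquad \|\hat a\|_C=O_p(|\ell|). \tag{17}$$

**Step 3 (Rate for the smoothed pilot).** For $\xi=(\vartheta,\varphi)\in\mathbb R\times\mathcal H$, define

$$\mathcal L\xi=\vartheta+\Delta S\varphi,\qquad \mathcal N\xi=Z\{\vartheta T+\varphi(M)\}-\mathcal L\xi .$$

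Write $\xi_0=(\theta,f)$, $\xi_q=(\theta,f_q)$ and $\hat\xi=(\hat\vartheta,\hat f)$.

Condition on fold $A$ and the covariates of $B$. Then $\Pi_B$ is a fixed projection of rank at most $q+1$. For conditionally independent, centred variables $U_i$,

$$E\|\Pi_BU\|_B^2=|B|^{-1}\sum_i(\Pi_B)_{ii}\operatorname{Var}U_i .$$

Sum this identity over an orthonormal basis of $\mathbb R\times\mathcal H_q$ and use (16). The Hilbert–Schmidt norm of $\Pi_B\mathcal N$ on that space is then $O_p(q/\sqrt n)=o_p(\lambda)$.

The residual $R^0=Z\{Y-\theta T-f_q(M)\}$ has conditional mean $O(1/n)$ by (15), and bounded conditional variance. So $\|\Pi_BR^0\|_B=o_p(\lambda)$. Let $\hat R$ be the residual at $\hat\xi$. Comparing the objective at $\hat\xi$ and at $\xi_q$ gives

$$\|\Pi_B\hat R\|_B=O_p(\lambda),\qquad \|\hat\xi\|^2\le\|\xi_0\|^2+o_p(1). \tag{18}$$

Since $\hat R-R^0=(\mathcal L+\mathcal N)(\xi_q-\hat\xi)$, these bounds and (15) give $\|\Pi_B\mathcal L(\xi_0-\hat\xi)\|_B=O_p(\lambda)$.

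Put $G=G_{f-\hat f}$, and define $v$ by $\theta-\hat\vartheta+\Delta G=v^\top e$. By (14), $\mathcal L(\xi_0-\hat\xi)=v^\top e+O_p(1/n)$ uniformly. As $v^\top\hat e$ lies in the range of $\Pi_B$,

$$\{1-o_p(1)\}|v|\le\|v^\top\hat e\|_B\le\|\Pi_Bv^\top e\|_B+d_n|v|.$$

Therefore

$$|v|=O_p(\lambda). \tag{19}$$

By Step 2 and (14), both $|\hat\vartheta-\theta|$ and $\sup_J|(S\hat f-Sf)'|$ are $O_p(q^b\lambda)=o_p(1)$.

**Step 4 (Consistency of the pilot).** By (18), $\|\hat f\|_{\mathcal H}\le\|f\|_{\mathcal H}+o_p(1)$. Every subsequence has a further subsequence along which this bound and the convergence of $(S\hat f)'$ hold almost surely. By Step 1, the maps $\varphi\mapsto S\varphi(u)$ are continuous linear functionals. So any weak limit point of $\hat f$ is a version of $f$ with norm at most $\|f\|_{\mathcal H}$, and must equal $f$. Weak convergence and the norm bound imply strong convergence. Thus $\|\hat f-f\|_{\mathcal H}=o_p(1)$.

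**Step 5 (The remainder).** For $i\in C$, define

$$U_i=\hat a_iZ_i(\tilde Y_i-\theta T_i)-a_q(X_i)Z_i\zeta_i .$$

Condition on $A$, $B$ and the covariates of $C$. The $U_i$ are then independent, with means $\hat a_i\Delta S(f-\hat f)(X_i)$. By construction, $\langle\hat a,\hat\Delta G\rangle_C=0$. Using (14), (17) and (19), the average of these means is

$$\langle\hat a,\ v^\top(e-\hat e)\rangle_C+O_p(|\ell|/n)=O_p\{|\ell|(\lambda d_n+1/n)\}=o_p(|\ell|/\sqrt n).$$

By (16), the average conditional second moment is at most

$$C_0\big\{\|\hat a-a_q\|_C^2+\|\hat a\|_C^2\|\hat f-f\|_{\mathcal H}^2+\|a_q(\hat g-\bar g)\|_C^2\big\}.$$

The first two terms are $o_p(|\ell|^2)$ by (17) and Step 4. So is the third, if $\hat g$ converges uniformly. If $\kappa>0$, then $a_q\to w/\kappa$ in $L^2$, so $a_q^2$ is uniformly integrable and bounded $L^2$ convergence of $\hat g$ suffices.

Apply the conditional Chebyshev and Markov inequalities in each fold, and add over folds:

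$$P_nU=o_p(|\ell|/\sqrt n),\qquad P_nU^2=o_p(|\ell|^2). \tag{20}$$

In each fold, $P_C(\hat aZT)$ has conditional mean one and conditional variance $O_p(|\ell|^2/n)=o_p(1)$. Together with (20), this proves the expansion.

**Step 6 (Limit law and variance).** The variables $V_i=\sqrt{\kappa_q}\,a_q(X_i)Z_i\zeta_i$ are independent and centred. Their variance $s_n^2$ is bounded above and away from zero, and $EV_i^4=O(q^{2b})=o(n)$. Lyapunov's theorem gives $\sum_iV_i/(s_n\sqrt n)\xrightarrow{d}N(0,1)$, and Chebyshev's inequality gives $P_nV^2-s_n^2=o_p(1)$. By (17), (20) and $\hat\theta-\theta=o_p(1)$, we have $n\kappa_q\widehat{\rm SE}^2-P_nV^2=o_p(1)$. This proves the studentized limit.

If $\kappa>0$, convergence in $L^2$ lets us replace $a_q$ by $w/\kappa$. For $\zeta=\varepsilon$ with constant conditional variance, the limiting variance is $\sigma^2EZ^2\,Ew^2/\kappa^2$, which is (6). The covariance of $wZ\varepsilon/\kappa$ with the score in (13) is $E[wr_0]/\kappa=1$. Le Cam's third lemma then gives regularity. ∎

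### B.3 Sufficient conditions for stability

**Proposition 4.** *Assumption 3 holds in each of the following cases.*

- *(a) The law of $(\mu_0,\mu_1)$ dominates a positive multiple of Lebesgue measure on a compact convex set $Q$ with nonempty interior, whose two coordinate projections together cover $J$. One may take $b=4$.*
- *(b) The control head has a density bounded away from zero on $J$, and $\mu_1=\psi(\mu_0)$ for a map $\psi:J\to J$ with Lipschitz constant $\gamma<1$. One may take $b=9/2$.*

*Proof.* Let $L=\sup_J|G'|>0$, attained at $u_0$.

**Case (a).** By Markov's inequality, $|G'|\ge L/2$ at all points of $J$ within $|J|/(4q^2)$ of $u_0$. By symmetry, suppose $(u_0,u_1)\in Q$ for some $u_1$. Fix an axis-parallel square in $Q$, and shrink it towards $(u_0,u_1)$ by the factor $1/(4q^2)$. The result is a square $I_0\times I_1\subset Q$ with side of order $q^{-2}$, and $|G'|\ge L/2$ on $I_0$. For every $u'\in I_1$,

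$$\int_{I_0}\{c+G(u')-G(u)\}^2\,du\ge L^2|I_0|^3/48 .$$

Integrating over $I_1$ gives $\|c+\Delta G\|_2^2\ge L^2q^{-8}/C_0$.

**Case (b).** Put $R=c+G\circ\psi-G$ and $\bar R=\sup_J|R|$. At the fixed point $u^*$ of $\psi$ we have $R=c$, so $|G\circ\psi-G|\le2\bar R$. Iterating $N$ times gives

$$\sup_J|G-G(u^*)|\le2N\bar R+L\gamma^N|J| .$$

Choose $N\le C_0q$ with $2q^2\gamma^N\le1/2$. Markov's inequality then gives $L\le C_0q^3\bar R$. Since $R$ is $2L$-Lipschitz, $|R|\ge\bar R/2$ on an interval of length at least $q^{-3}/C_0$. Hence $\|c+\Delta G\|_2^2\ge L^2q^{-9}/C_0$. ∎

## Appendix C. Detailed Derivation: The Geometry of the Heads

### C.1 One-dimensional representations

The next proof iterates the map between the arms. That device was used for identification in nonseparable models by Torgovitsky (2015) and D'Haultfœuille and Février (2015).

**Proposition 5.** *If $\mu_1=\psi(\mu_0)$ for a nondecreasing $\psi:J\to J$, then $w=\mathbf 1\{\tau=0\}$ and (9) holds. If $\mu_1=\alpha+\beta\mu_0$ with $\beta>0$ and $\beta\ne1$, and $\tau$ has infinite support, then (10) holds.*

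*Proof.* **Step 1 (An invariant measure).** As a limit of the $w_q$, the weight $w$ is a function of $\mu_0$. By Proposition 1, the signed measure $\nu(B)=E[w\mathbf 1\{\mu_0\in B\}]$ equals its image $\psi_*\nu$. Hence $|\nu|\le\psi_*|\nu|$. These two measures have the same mass, so they are equal.

**Step 2 (Monotone orbits).** Every orbit of $\psi$ is monotone, so

$$\sum_{j\ge0}|\psi^{j+1}(u)-\psi^j(u)|\le|J| .$$

By invariance, all terms have the same integral under $|\nu|$. That integral must be zero, so $w=0$ almost surely on $\{\tau\ne0\}$. On $\{\tau=0\}$, every $w_q$ equals one.

**Step 3 (Affine heads).** Let $u^*=\alpha/(1-\beta)$, so that $\tau=(\beta-1)(\mu_0-u^*)$. For $G(u)=(u-u^*)^j$ with $j\ge1$, we have $\Delta G=(\beta^j-1)(\mu_0-u^*)^j$, a nonzero multiple of $\tau^j$. Therefore

$$\kappa_q=\min\{EP(\tau)^2:\deg P\le q,\ P(0)=1\}.$$

Expanding $P$ in the $\pi_j$ and applying the Cauchy–Schwarz inequality, with its equality case, gives (10). ∎

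### C.2 Overlap and dependence

**Proposition 6.** *If $\rho<1$, then (11) holds.*

*Proof.* If $\Lambda=1/2$, the marginal laws agree, so $1$ is balancing and all three terms in (11) equal one. Suppose $\Lambda<1/2$. Polynomials are dense in $L^2$ of the sum of the marginal laws, so $\kappa$ is the infimum of $E(1-\Delta G)^2$ over that space.

Write $m=E\Delta G$ and $V(G)=\sum_t\operatorname{Var}G(\mu_t)$. By the definition of $\rho$,

$$(1-m)^2+(1-\rho)V(G)\ \le\ E(1-\Delta G)^2\ \le\ (1-m)^2+(1+\rho)V(G).$$

Let $h=p_1/(p_0+p_1)$. Since $p_0h=p_1(1-h)$,

$$\sum_t\operatorname{Cov}\{G(\mu_t),h(\mu_t)\}=\Lambda m .$$

We have $E\Delta h=1-2\Lambda$, and so $V(h)=\Lambda(1-2\Lambda)$. By the Cauchy–Schwarz inequality, the least value of $V(G)$ for a given $m$ is $m^2\Lambda/(1-2\Lambda)$, attained at a multiple of $h$. Finally, $\min_m\{(1-m)^2+cm^2\}=c/(1+c)$. Taking $c=(1\mp\rho)\Lambda/(1-2\Lambda)$ gives (11). ∎

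### C.3 Small effects

**Proposition 7.** *Let $I$ be a bounded open interval, and let $\nu$ be a probability measure with bounded support and $\int z^2d\nu>0$. Suppose $(\mu_0,D)$ has a density $\gamma$ on $I\times\operatorname{supp}\nu$ with respect to $du\,\nu(dz)$. Suppose $\gamma$ is bounded away from zero on $I'\times\operatorname{supp}\nu$ for every compact $I'\subset I$. If $\mu_1=\mu_0+\delta D$, then (12) holds.*

*Proof.* Denote the right side of (12) by $\kappa^*$. Minimizing conditionally on $\mu_0$ shows that $\kappa^*=\min_cE\{1-c(\mu_0)D\}^2$ over measurable functions $c$.

**Step 1 (Upper bound).** For a polynomial $G$, we have $\Delta G/\delta\to G'(\mu_0)D$ uniformly. Polynomials are dense in $L^2$ of any finite measure on $I$, so $\limsup\kappa\le\kappa^*$.

**Step 2 (Exact balancing weights).** For $\beta\in L^2(\nu)$, define a signed measure $m_\beta$ by

$$\int\varphi\,dm_\beta=\int z\beta(z)\int_0^1\varphi(\delta zy)\,dy\ \nu(dz).$$

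It has mass $\int z\beta\,d\nu$, bounded total variation, and support shrinking to zero with $\delta$. For $\alpha\in C_c(I)$ and a polynomial $G$,

$$\iint\alpha(u)\beta(z)\{G(u+\delta z)-G(u)\}\,du\,\nu(dz)=\delta\int(\alpha*m_\beta)\,G' . \tag{21}$$

Take $\beta$ with $\int z\beta\,d\nu=0$, and put $\beta_0(z)=z/\int z^2d\nu$. Define

$$A_\delta(u,z)=(\alpha*m_{\beta_0})(u)\,\beta(z)-(\alpha*m_\beta)(u)\,\beta_0(z).$$

For small $\delta$, its support in $u$ lies in a fixed compact subset of $I$. Convolutions commute, so the two terms cancel in (21), and $A_\delta/\gamma$ is a balancing weight. Also $\alpha*m_{\beta_0}\to\alpha$ and $\alpha*m_\beta\to0$ uniformly. Thus $A_\delta/\gamma\to\alpha\beta/\gamma$ in $L^2$ of the law of $(\mu_0,D)$.

**Step 3 (Lower bound).** The variable $R_\delta=1-w$ is a function of $(\mu_0,D)$ with norm at most one. It is orthogonal to every balancing weight. Choose a sequence $\delta\downarrow0$ along which $\kappa$ tends to its lower limit and $R_\delta$ converges weakly to some $R$.

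Step 2 gives $\iint R\,\alpha\beta\,du\,d\nu=0$ for all $\alpha$ and $\beta$ as above. Apply this to a countable dense set of such $\beta$. It follows that, for almost every $u$, the function $R(u,\cdot)$ is a multiple $c(u)z$ of $z$. By weak lower semicontinuity of the norm,

$$\liminf\kappa=\lim\|1-R_\delta\|_2^2\ \ge\ E\{1-c(\mu_0)D\}^2\ \ge\ \kappa^* . \qquad ∎$$
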